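# LOCKING AND SHARP ORDER BARRIERS FOR PIECEWISE CONSTANT DISCRETIZATIONS OF LAVRENTIEV-REGULARIZED STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The substitution $v=\varepsilon u+y$ turns a Lavrentiev-regularized state constrained problem into one with box constraints on $v$. We study its discretization with piecewise constant $v$, for which semismooth Newton methods are known to be mesh-independent at fixed $\varepsilon$, when $\varepsilon$ and the mesh-size $h$ vanish together. The setting is distributed control of a monotone semilinear Poisson equation on a convex polytope in dimension $n=2,3$, with constant bounds, where the zero solution is feasible but not optimal. On quasi-uniform meshes the scheme converges if and only if $h/\varepsilon\to0$. Otherwise it locks: along subsequences the states tend to zero or to solutions of a problem with a spurious gradient penalty. For the linear equation, the best order in $h$ that can be guaranteed is exactly $1/3$ for the control and $2/5$ for its cell averages. One continuous target gives both lower bounds, up to logarithms, for every rule $\varepsilon(h)\to0$. For the linear equation we also expand the optimal value and, for bounded targets under a positivity condition on the multiplier, prove an order barrier on arbitrary meshes.

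**Key words.** Lavrentiev regularization, locking, lower error bounds, mesh independence, state constraints.

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30.

## 1. Introduction

Multipliers for pointwise state constraints are in general only measures. Lavrentiev regularization [17] avoids this difficulty by adding a small multiple of the control to the constrained quantity. We consider the model problem

$$(P_\varepsilon)\qquad\begin{cases}\text{minimize } J(u,y):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\\ \text{subject to } -\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\\ \phantom{\text{subject to }}\ y_a\le\varepsilon u+y\le y_b\ \text{ a.e. in }\Omega,\end{cases}$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. The problem one wants to solve is $(P_0)$.

Hintermüller, Tröltzsch and Yousept [13] take $v=\varepsilon u+y$ as the new control. Following the theory for control constraints [1], they discretize $v$ in the space $V_h$ of piecewise constants and $y$ in the space $Y_h$ of continuous piecewise linear functions:

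$$(P_{\varepsilon,h})\qquad\begin{cases}\text{minimize } \frac12\|y_h-y_d\|^2+\frac{\alpha}{2\varepsilon^2}\|v_h-y_h\|^2\quad\text{over }(v_h,y_h)\in V_h\times Y_h\\ \text{subject to }\varepsilon(\nabla y_h,\nabla\phi)+(\varepsilon d(\cdot,y_h)+y_h,\phi)=(v_h,\phi)\quad\forall\phi\in Y_h,\\ \phantom{\text{subject to }}\ y_a\le v_h\le y_b.\end{cases}$$

The associated control is $u_h=(v_h-y_h)/\varepsilon$. For fixed $\varepsilon$, they use the technique of [14] to prove mesh-independence of a semismooth Newton method. They also prove convergence of the continuous solutions as $\varepsilon\to0$, and they propose to reduce $\varepsilon$ and $h$ simultaneously; see also [15]. We ask how far the two limits can be combined.

The known results suggest that little can go wrong. For linear equations the regularization error is $O(\sqrt\varepsilon)$; see [10]. Hinze and Meyer [16] obtain, under their hypotheses, the bound $C(\sqrt\varepsilon+\max\{h|\log h|,h^{2-n/2}\})$ for the variational discretization, with no coupling of the parameters. Chen, Song, Zhang and Yu [9] extend it to piecewise linear controls. Without regularization, Casas, Mateos and Vexler [8] reach the order $h|\log h|$. None of these results covers $(P_{\varepsilon,h})$, and we know of no earlier analysis of its joint limit.

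We show that this scheme behaves differently. Under the assumptions of section 2, and if zero is not optimal, the following holds as $\varepsilon,h\to0$.

* The scheme converges if and only if $h/\varepsilon\to0$. We identify the limit in all other cases (Theorem 3.1).
* For $d=0$, the control error is at least $c\min\{1,h/\varepsilon\}$ and the state error is at least $c\min\{1,h/\varepsilon\}^2$ (Theorem 4.2).
* For $d=0$ and $y_b>0$, the best orders valid for all targets are $h^{1/3}$ for the control and $h^{2/5}$ for its cell averages (Theorem 5.1). For the optimal value the best order is $h^{2/3}$ (Theorem 5.2).
* For $d=0$, $y_b>0$ and suitable bounded targets, no graded or anisotropic mesh restores the usual order (Theorem 5.3).

The results of [13] for fixed $\varepsilon$ are not affected.

The mechanism is the analogue of shear locking in beam models [2, 3]. Our tools include the standard $\Gamma$-convergence argument, the Yosida approximation [5], and the use of resolvents as test functions in variational inequalities [6]. A different failure of a control discretization, caused by basis functions with negative integral, appears in [19]. The growth of active set iteration counts under refinement [18] is a separate matter, since our bounds concern the exact discrete solutions.

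Section 2 contains the setting and three lemmas. Section 3 treats the joint limit, section 4 the error estimates, and section 5 the order barriers. Consequences for computations are drawn in section 6.

## 2. Basics

### 2.1. Assumptions and notation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope. Let $y_d\in L^2(\Omega)$ and $\alpha>0$, and let $y_a<y_b$ be constants with $y_a\le0\le y_b$. The Carathéodory function $d$ is $C^1$ in its second argument and satisfies $d(\cdot,0)=0$. Its derivative $D_yd$ is nonnegative and bounded on $\Omega\times[-r,r]$ for each $r$. We write $d(y)$ for $d(\cdot,y)$.

Put $A=-\Delta$ on $D=H^2(\Omega)\cap H_0^1(\Omega)$, and $By=Ay+d(y)$. By monotonicity and $H^2$-regularity on convex domains [12], $B:D\to L^2$ is bijective and $B^{-1}$ maps bounded sets to bounded sets of $H^2$. Hence $B^{-1}$ turns weak convergence in $L^2$ into strong convergence in $H_0^1\cap C(\bar\Omega)$. Problem $(P_0)$ reads

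$$j_0:=\min_{y\in K}j(y),\qquad j(y):=J(By,y),\qquad K:=\{y\in D: y_a\le y\le y_b\}.$$

Let $V_{ad}=\{v\in L^2:y_a\le v\le y_b\}$. Throughout, $0<\varepsilon,h\le1$ and

$$\tau:=h/\varepsilon,\qquad\tau_1:=\min\{1,\tau\}.$$

The positive constants $c,C$ may depend on the data, but not on $\varepsilon$ or $h$.

### 2.2. Discretization

We use a quasi-uniform family of conforming simplicial meshes with maximal diameter $h$. Let $\Pi_h$ be the $L^2$-projection onto $V_h$, and $Q_h$ the Ritz projection onto $Y_h\subset H_0^1$. We use the standard estimates [4]

$$\|w-Q_hw\|+h\|\nabla(w-Q_hw)\|+h^{3/2}\|w-Q_hw\|_{L^\infty}\le Ch^2\|Aw\|,\qquad w\in D,\tag{2.1}$$

$$\|w-\Pi_hw\|\le h\|\nabla w\|,\qquad w\in H^1.\tag{2.2}$$

Except in Proposition 3.1, Theorem 5.3 and section 6, the space $Y_h$ enters only through (2.1). The other results therefore also hold for Lagrange elements of higher degree, and for exact state solves ($Y_h=H_0^1$).

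For $v\in L^2$, put $S_\varepsilon v=(I+\varepsilon B)^{-1}v$. Let $S_hv\in Y_h$ solve the state equation of $(P_{\varepsilon,h})$ with right-hand side $v$. Set

$$U_\varepsilon v=\frac{v-S_\varepsilon v}{\varepsilon}=BS_\varepsilon v,\qquad U_hv=\frac{v-S_hv}{\varepsilon},\qquad f_h(v)=J(U_hv,S_hv).$$

Then $(P_{\varepsilon,h})$ minimizes $f_h$ over the compact set $V_h\cap V_{ad}$. We denote a global solution by $(v_h,y_h,u_h)$ and the optimal value by $j_{\varepsilon,h}$. Since $j_{\varepsilon,h}\le f_h(0)=\frac12\|y_d\|^2$, the controls $u_h$ are uniformly bounded in $L^2$.

Define

$$b_h(w,z)=h^{-2}(w-\Pi_hw,z-\Pi_hz),\qquad M_h|_T=\frac1{h^2|T|}\int_T(x-x_T)(x-x_T)^\top dx,$$

where $x_T$ is the barycenter of the element $T$. Quasi-uniformity gives $m_0I\le M_h\le I$ with some $m_0>0$. We have $|b_h(w,z)|\le\|\nabla w\|\|\nabla z\|$ in general, and $b_h(w,z)=\int M_h\nabla w\cdot\nabla z$ for piecewise linear $w,z$. Approximation by such functions shows that, as $h\to0$,

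$$b_h(w_h,z_h)-\int_\Omega M_h\nabla w\cdot\nabla z\to0\qquad\text{if } w_h\to w,\ z_h\to z\text{ in }H_0^1.\tag{2.3}$$

Since $v_h$ is piecewise constant, $u_h-\Pi_hu_h=-(y_h-\Pi_hy_h)/\varepsilon$. Therefore

$$\|u_h-\Pi_hu_h\|^2=\tau^2b_h(y_h,y_h),\qquad j_{\varepsilon,h}=J(\Pi_hu_h,y_h)+\frac\alpha2\tau^2b_h(y_h,y_h).\tag{2.4}$$

The last term has no counterpart in $(P_\varepsilon)$. It is the source of locking.

### 2.3. Auxiliary results

**Lemma 2.1.** *Let $r>0$. The following holds with $C=C(r)$.*

(a) *If $\|U_\varepsilon v\|\le r$, then $\|S_hv-S_\varepsilon v\|\le Ch^2$.*

(b) *If $\|U_hv\|\le r$ and $y=B^{-1}U_hv$, then $\|S_hv-y\|+h\|\nabla(S_hv-y)\|\le Ch^2$.*

(c) *If $\Pi_hv^1=\Pi_hv^2$, then $\|Sv^1-Sv^2\|\le\tau\sqrt\varepsilon\,\|v^1-v^2\|$ for $S\in\{S_\varepsilon,S_h\}$.*

*Proof.* In (a) put $y=S_\varepsilon v$. In both (a) and (b), $y$ is bounded in $H^2$. By (2.1), $Q_hy$ is bounded in $L^\infty$, and $\|y-Q_hy\|+\|d(y)-d(Q_hy)\|\le Ch^2$. Test the difference of the two state equations with $e=S_hv-Q_hy$. Monotonicity of $d$ gives, respectively,

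$$\varepsilon\|\nabla e\|^2+\|e\|^2\le\big(y-Q_hy+\varepsilon d(y)-\varepsilon d(Q_hy),e\big),\qquad\|\nabla e\|^2\le\big(d(y)-d(Q_hy),e\big).$$

Together with (2.1), this proves (a) and (b). In (c), the difference $z=Sv^1-Sv^2$ satisfies

$$\varepsilon\|\nabla z\|^2+\|z\|^2\le(v^1-v^2,z-\Pi_hz)\le\varepsilon\|\nabla z\|^2+\frac{h^2}{4\varepsilon}\|v^1-v^2\|^2.\qquad\square$$

The next lemma supplies discrete competitors without a Slater condition.

**Lemma 2.2.** *Let $y\in K$. Then $\Pi_hy\in V_{ad}$, and $j(S_\varepsilon y)\to j(y)$ as $\varepsilon\to0$. If $\tau$ is bounded, then*

$$f_h(\Pi_hy)=j(S_\varepsilon y)+\frac\alpha2\tau^2b_h(y,y)+O(\tau^2\sqrt\varepsilon).$$

*Proof.* Feasibility is clear. Put $w=U_\varepsilon y$, so that $y-S_\varepsilon y=\varepsilon w$. Monotonicity yields $\varepsilon\|\nabla w\|^2\le(By-w,w)$. Hence $\|w\|\le\|By\|$ and $\|\nabla w\|\le C\varepsilon^{-1/2}$. Since $B^{-1}w=S_\varepsilon y\to y$ in $L^2$, the only weak accumulation point of $w$ is $By$. The norm bound makes the convergence strong, and so $j(S_\varepsilon y)\to j(y)$.

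By Lemma 2.1(c), $\|S_\varepsilon y-S_\varepsilon\Pi_hy\|\le C\tau^2\varepsilon^{3/2}$. In particular $U_\varepsilon\Pi_hy$ is bounded, and Lemma 2.1(a) applies to $\Pi_hy$. We obtain

$$S_h\Pi_hy=S_\varepsilon y-\varepsilon r,\qquad U_h\Pi_hy=w-\frac{y-\Pi_hy}{\varepsilon}+r,\qquad\|r\|\le C\tau^2\sqrt\varepsilon.$$

Insert this into $J$. The mixed term is $\varepsilon^{-1}(w,y-\Pi_hy)=\tau^2\varepsilon\,b_h(w,y)=O(\tau^2\sqrt\varepsilon)$. $\square$

We also need one admissible variation that detects the additional term in (2.4) on all meshes of the family.

**Lemma 2.3.** *Let $0\ne y\in K$. There is $g\in C_c^\infty((y_a,y_b)\setminus\{0\})$ such that $\varphi=g(y)$ satisfies*

$$\int_\Omega M\nabla y\cdot\nabla\varphi\ge1$$

*for every measurable symmetric matrix field $M$ with $m_0I\le M\le I$. The function $\varphi$ belongs to $D$ and has compact support in $\{x\in\Omega:y_a<y(x)<y_b\}$. Thus $y+s\varphi\in K$ for small $|s|$.*

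*Proof.* By symmetry assume $Y:=\max y>0$. Fix $0\le\gamma\in C_c^\infty(0,Y)$ with integral one. The function $\int_0^y\gamma$ is a nonzero element of $H_0^1$, so $\int\gamma(y)|\nabla y|^2>0$.

For $0<t<Y$, choose $\gamma_t\in C_c^\infty(Y-t,Y)$ with integral one and $0\le\gamma_t\le2/t$. Then

$$\int_\Omega\gamma_t(y)|\nabla y|^2\le\frac2t\big(Ay,(y-Y+t)^+\big)\le2\int_{\{y>Y-t\}}|Ay|.$$

The right-hand side vanishes as $t\to0$, because $Ay=0$ a.e. on $\{y=Y\}$. For $g(s)=\int_0^s(\gamma-\gamma_t)$ and small $t$, we get

$$\int_\Omega M\nabla y\cdot\nabla g(y)\ge m_0\int_\Omega\gamma(y)|\nabla y|^2-\int_\Omega\gamma_t(y)|\nabla y|^2>0.$$

Now multiply $g$ by a constant. Finally, $g(y)\in H^2$ since $\nabla y\in L^4$, and the support property follows from the continuity of $y$. $\square$

## 3. The joint limit $(\varepsilon,h)\to0$

We begin with an explicit bound for piecewise linear states. Let $c_P$ be the Poincaré constant of $\Omega$.

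**Proposition 3.1.** *Every $v\in V_h$ with $f_h(v)\le f_h(0)$ satisfies*

$$\|\nabla S_hv\|\le\frac{2c_P\|y_d\|}{\alpha m_0}\,\frac{\varepsilon^2}{h^2}.$$

*Proof.* The splitting (2.4) holds for every $v\in V_h$. With $y=S_hv$ it gives $\frac\alpha2\tau^2m_0\|\nabla y\|^2\le(y,y_d)\le c_P\|y_d\|\|\nabla y\|$. $\square$

Every sequence $(\varepsilon,h)\to0$ has a subsequence along which

$$h/\varepsilon\to\bar\tau\in[0,\infty],\qquad M_h\rightharpoonup^*M\ \text{ in }L^\infty.\tag{3.1}$$

Here $m_0I\le M\le I$. For $\bar\tau<\infty$, define

$$F(y)=j(y)+\frac\alpha2\bar\tau^2\int_\Omega M\nabla y\cdot\nabla y.$$

**Theorem 3.1.** *Let $(\varepsilon,h)\to0$ along a sequence satisfying (3.1).*

(i) *If $\bar\tau<\infty$, then $j_{\varepsilon,h}\to\min_KF$. Every subsequence has a further subsequence along which*

$$y_h\to\bar y\ \text{ in }H_0^1,\qquad\Pi_hu_h\to B\bar y\ \text{ in }L^2,\qquad\|u_h-B\bar y\|^2\to\bar\tau^2\int_\Omega M\nabla\bar y\cdot\nabla\bar y,$$

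*where $\bar y$ minimizes $F$ over $K$.*

(ii) *If $\bar\tau=\infty$, then $y_h\to0$ in $H_0^1$ and $j_{\varepsilon,h}\to j(0)$.*

(iii) *Suppose that $0$ is not a global solution of $(P_0)$ and that $\bar\tau>0$. Then $\lim j_{\varepsilon,h}>j_0$, and no $L^2$-accumulation point of $(y_h)$ is a global solution of $(P_0)$.*

Thus, unless zero is optimal, the discrete solutions approach the solution set of $(P_0)$ exactly when $h/\varepsilon\to0$.

*Proof.* Pass to a subsequence with $u_h\rightharpoonup\bar u$. Then also $\Pi_hu_h\rightharpoonup\bar u$. Lemma 2.1(b) gives $y_h\to\bar y:=B^{-1}\bar u$ in $H_0^1$. Since $v_h=y_h+\varepsilon u_h\to\bar y$, we have $\bar y\in K$. By (2.3),

$$b_h(y_h,y_h)\to\int_\Omega M\nabla\bar y\cdot\nabla\bar y.$$

If $\bar\tau=\infty$, the boundedness of $\tau^2b_h(y_h,y_h)$ forces $\bar y=0$. As $\frac12\|y_h-y_d\|^2\le j_{\varepsilon,h}\le j(0)$, assertion (ii) follows.

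If $\bar\tau<\infty$, then (2.4), weak lower semicontinuity and Lemma 2.2 yield

$$F(\bar y)\le\liminf j_{\varepsilon,h}\le\limsup j_{\varepsilon,h}\le F(y)\qquad\forall y\in K.$$

So $\bar y$ minimizes $F$ and the values converge. This implies $\|\Pi_hu_h\|\to\|\bar u\|$, hence $\Pi_hu_h\to\bar u$. The remaining limit in (i) follows from (2.4).

Assertion (iii) is clear if $\bar y=0$. Otherwise $\bar\tau<\infty$ and $F(\bar y)>j(\bar y)\ge j_0$. Take $\varphi$ from Lemma 2.3 for $\bar y$. The differentiable function $s\mapsto F(\bar y+s\varphi)$ has a local minimum at zero, so

$$\frac{d}{ds}j(\bar y+s\varphi)\Big|_{s=0}=-\alpha\bar\tau^2\int_\Omega M\nabla\bar y\cdot\nabla\varphi<0.$$

Hence $\bar y$ is not even a local solution of $(P_0)$. $\square$

## 4. Upper and lower error estimates

In this section and the next, $d=0$. All three problems then have unique solutions. We write $(u^*,y^*)$ for that of $(P_0)$ and $(u_\varepsilon,y_\varepsilon)$ for that of $(P_\varepsilon)$.

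The operators $S_h$ and $S_\delta=(I+\delta A)^{-1}$ are self-adjoint contractions on $L^2$. Moreover, $S_\delta$ is a contraction on $H_0^1$ and on $H^{-1}$, and it maps $V_{ad}$ into $K$ by the maximum principle.

### 4.1. The multiplier

The regularity in the next lemma is known; see [8]. We include a short proof.

**Lemma 4.1.** *We have $u^*\in H_0^1$, so that $\mu:=y_d-y^*-\alpha Au^*\in H^{-1}$. Put*

$$\mu_\delta=S_\delta\mu,\qquad\kappa_\delta=(\mu_\delta,u^*),\qquad\kappa=\langle\mu,u^*\rangle.$$

*Then $\sqrt\delta\,\|\mu_\delta\|+\delta\|\nabla\mu_\delta\|\le C$. As $\delta\to0$, we have $0\le\kappa_\delta\to\kappa$, $\delta\|\mu_\delta\|^2\to0$, and*

$$j(S_\delta y^*)=j_0+\kappa\delta+o(\delta).\tag{4.1}$$

*For all $\delta>0$ and all $u,y\in L^2$ with $y+\varepsilon u\in V_{ad}$,*

$$(\varepsilon-\delta)\kappa_\delta\le(\mu_\delta,y^*-y)+\varepsilon(\mu_\delta,u^*-u).\tag{4.2}$$

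*Proof.* Insert $S_\delta y^*=y^*-\delta S_\delta u^*\in K$ into the variational inequality for $y^*$. This gives

$$\alpha(u^*,AS_\delta u^*)\le(y_d-y^*,S_\delta u^*)\le C.$$

Expanding in eigenfunctions of $A$ and letting $\delta\to0$ shows that $u^*\in H_0^1$. Consequently

$$j(y)-j_0=\langle\mu,y^*-y\rangle+\tfrac12\|y-y^*\|^2+\tfrac\alpha2\|Ay-u^*\|^2\qquad\forall y\in D,\tag{4.3}$$

and $\langle\mu,y^*-y\rangle\ge0$ for $y\in K$. The choice $y=S_\delta y^*$ gives $\kappa_\delta\ge0$, and $\mu_\delta\to\mu$ in $H^{-1}$ gives $\kappa_\delta\to\kappa$.

Let $\lambda_i$ be the eigenvalues of $A$ and $\hat\mu_i$ the coefficients of $\mu$. Then

$$\delta\|\mu_\delta\|^2=\sum_i\frac{\delta\lambda_i}{(1+\delta\lambda_i)^2}\frac{\hat\mu_i^2}{\lambda_i},\qquad\delta^2\|\nabla\mu_\delta\|^2=\sum_i\frac{\delta^2\lambda_i^2}{(1+\delta\lambda_i)^2}\frac{\hat\mu_i^2}{\lambda_i}.$$

Both sums are bounded and tend to zero by dominated convergence. The same argument for $Au^*$ gives $\|u^*-S_\delta u^*\|^2=o(\delta)$, so (4.3) implies (4.1). Finally, (4.2) is a rearrangement of

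$$0\le\langle\mu,y^*-S_\delta(y+\varepsilon u)\rangle=(\mu_\delta,y^*+\delta u^*-y-\varepsilon u).\qquad\square$$

### 4.2. Upper bounds and the optimal value

From now on we abbreviate

$$w_h=\Pi_hu_h,\qquad\eta=\|w_h-u^*\|,\qquad z=A^{-1}(w_h-u^*),\qquad\beta_h=b_h(y^*,y^*).$$

Since $y_h=Q_hA^{-1}u_h$ is bounded in $H_0^1$, (2.4) gives $\|u_h-w_h\|\le C\tau_1$. By (2.2) and duality, $\|u_h-w_h\|_{H^{-1}}\le Ch\tau_1$. With (2.1) and $h\le\tau_1$, we get

$$\|y_h-y^*-z\|\le Ch\tau_1,\qquad\|\nabla(y_h-y^*-z)\|\le Ch.\tag{4.4}$$

**Theorem 4.1.** *Let $d=0$ and $h\le\varepsilon$. Then*

$$\|\Pi_hu_h-u^*\|+\|\nabla(y_h-y^*)\|\le C\Big(\sqrt\varepsilon+\frac{h^2}{\varepsilon^2}\Big),\qquad\|u_h-u^*\|\le C\Big(\sqrt\varepsilon+\frac h\varepsilon\Big).$$

*As $\varepsilon\to0$ and $h/\varepsilon\to0$,*

$$j_{\varepsilon,h}=j_0+\kappa\varepsilon+\frac{\alpha\beta_h}2\frac{h^2}{\varepsilon^2}+o\Big(\varepsilon+\frac{h^2}{\varepsilon^2}\Big).\tag{4.5}$$

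*Proof.* Put $E=j_{\varepsilon,h}-j_0-\frac\alpha2\beta_h\tau^2$. Lemma 2.2 and (4.1) give

$$E\le\kappa\varepsilon+o(\varepsilon)+C\tau^2\sqrt\varepsilon.\tag{4.6}$$

For the opposite bound, note that $h\tau=\tau^2\varepsilon$ and that $b_h(y_h,y_h)\ge\beta_h-C(\eta+h)$ by (4.4). From (2.4), (4.4) and (4.3) with $y=y^*+z$, we obtain

$$E\ge-\langle\mu,z\rangle+\frac\alpha2\eta^2-C\tau^2(\eta+\varepsilon).$$

Let $\delta=\theta\varepsilon$ with $0<\theta\le1$. Apply (4.2) to $(u_h,y_h)$, and then replace $y_h$ by $y^*+z$ and $u_h$ by $w_h$. The replacements cost at most

$$C\|\mu_\delta\|h\tau+C\varepsilon\|\nabla\mu_\delta\|h\tau\le C\theta^{-1}\tau^2\sqrt\varepsilon.$$

Since $\langle\mu,z\rangle=(\mu_\delta,z)+\delta(\mu_\delta,w_h-u^*)$, it follows that

$$-\langle\mu,z\rangle\ge(\varepsilon-\delta)\kappa_\delta-\varepsilon\|\mu_\delta\|\eta-C\theta^{-1}\tau^2\sqrt\varepsilon.$$

Young's inequality now yields

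$$E\ge(1-\theta)\varepsilon\kappa_{\theta\varepsilon}+\frac\alpha4\eta^2-C\big(\varepsilon^2\|\mu_{\theta\varepsilon}\|^2+\tau^4+\theta^{-1}\tau^2\sqrt\varepsilon\big).\tag{4.7}$$

For $\theta=1$, (4.6) and (4.7) give $\eta^2\le C(\varepsilon+\tau^4)$. The error bounds follow from (4.4) and $\|u_h-w_h\|\le C\tau$.

For fixed $\theta$, the bracket in (4.7) is $o(\varepsilon+\tau^2)$. Hence $\liminf(E-\kappa\varepsilon)/(\varepsilon+\tau^2)\ge-\theta\kappa$. Letting $\theta\to0$ and using (4.6) proves (4.5). $\square$

### 4.3. Lower bounds

Both powers of $h/\varepsilon$ in Theorem 4.1 occur for every nontrivial problem.

**Theorem 4.2.** *Let $d=0$ and $y^*\ne0$. There are $c,\varepsilon_0>0$ such that, for all $\varepsilon,h\le\varepsilon_0$,*

$$\|u_h-u^*\|\ge c\tau_1,\qquad\min\big\{\|y_h-y^*\|,\ \|y_h-y_\varepsilon\|,\ \|\Pi_hu_h-u^*\|\big\}\ge c\tau_1^2.$$

*Proof.* We argue by contradiction along sequences $(\varepsilon,h)\to0$.

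Suppose that $\|u_h-u^*\|=o(\tau_1)$. Then $y_h\to y^*$ in $H_0^1$, and $\liminf b_h(y_h,y_h)>0$ by (2.3). This contradicts

$$\|u_h-u^*\|\ge\|(I-\Pi_h)(u_h-u^*)\|\ge\tau\big(b_h(y_h,y_h)^{1/2}-\varepsilon\|\nabla u^*\|\big).$$

Next let $\hat y$ stand for $y^*$ or $y_\varepsilon$, and suppose that $\|y_h-\hat y\|=o(\tau_1^2)$. We have $y_\varepsilon\in K$ and $j(y_\varepsilon)\le j(S_\varepsilon y^*)$, so $y_\varepsilon\to y^*$ by (4.1) and (4.3). Thus $y_h\to y^*$, and Theorem 3.1 forces $\tau\to0$.

Take $\varphi=g(y^*)$ from Lemma 2.3. Where no bound is active, $\alpha\Delta^2y^*=y_d-y^*$, so $y^*$ is locally in $H^4$ there. Hence $\varphi\in H^4$. We compute the derivative of $f_h$ in the direction $\psi=\varphi+\varepsilon A\varphi$ in two ways.

The $L^2$-gradient of $f_h$ is

$$f_h'(v_h)=S_h(y_h-y_d)+\frac\alpha\varepsilon(u_h-S_hu_h)=\frac{\alpha}{\varepsilon^2}(v_h-q_h),\tag{4.8}$$

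where $q_h=y_h+\varepsilon S_h\big(u_h-\frac\varepsilon\alpha(y_h-y_d)\big)$. By optimality, $v_h$ is the pointwise projection of $\Pi_hq_h$ onto $[y_a,y_b]$.

The identity $\varepsilon S_h=Q_hA^{-1}(I-S_h)$ shows that $q_h=Q_hA^{-1}r_h$ with $r_h$ bounded in $L^2$. Also $q_h\to y^*$ in $L^2$. By (2.1) and compactness, $q_h\to y^*$ in $H_0^1$ and uniformly. Therefore, eventually, $v_h=\Pi_hq_h$ on all elements meeting $\operatorname{supp}\varphi$. Using (2.3) and Lemma 2.3, we find

$$(f_h'(v_h),\psi)=-\alpha\tau^2b_h(q_h,\psi)\le-\alpha\tau^2(1-o(1)).\tag{4.9}$$

Repeat this argument with $S_\varepsilon$ in place of $S_h$ and the identity in place of $\Pi_h$ and $Q_h$. It shows that the gradient of the continuous regularized objective at its minimizer vanishes on $\operatorname{supp}\varphi$ for small $\varepsilon$. Since $S_\varepsilon\psi=\varphi$ and $U_\varepsilon\psi=A\varphi$, we obtain

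$$(\hat y-y_d,\varphi)+\alpha(\hat y,A^2\varphi)=0$$

for $\hat y=y_\varepsilon$. For $\hat y=y^*$ this holds because $y^*+s\varphi\in K$ for small $|s|$.

On the other hand, Lemma 2.1(a) gives $S_h\psi=\varphi+O(h^2)$ and $U_h\psi=A\varphi+O(h^2/\varepsilon)$ in $L^2$. Moreover, $(u_h,A\varphi)=(y_h,A^2\varphi)+O(h^2)$ by (2.1). Thus

$$(f_h'(v_h),\psi)=(y_h-y_d,S_h\psi)+\alpha(u_h,U_h\psi)=(y_h-\hat y,\varphi+\alpha A^2\varphi)+O(\tau^2\varepsilon)=o(\tau^2).$$

This contradicts (4.9), and proves both bounds for the state.

Finally, (4.4) gives $\|y_h-y^*\|\le C\eta+Ch\tau_1$, and $h\tau_1\le\max\{h,\varepsilon\}\tau_1^2$. The bound for $\eta$ follows. $\square$

## 5. Order barriers

### 5.1. The control

Theorem 4.2 rules out small values of $\varepsilon$. To obtain a barrier, we need one target for which larger values are also inaccurate, whatever the mesh-size.

**Theorem 5.1.** *Let $d=0$.*

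(i) *For every $y_d\in L^2(\Omega)$, the rule $\varepsilon=h^{2/3}$ gives $\|u_h-u^*\|\le Ch^{1/3}$, and the rule $\varepsilon=h^{4/5}$ gives $\|\Pi_hu_h-u^*\|\le Ch^{2/5}$.*

(ii) *Let $y_b>0$. There is $y_d\in C(\bar\Omega)$ with the following property. For every quasi-uniform mesh family there are $c,\varepsilon_0>0$ such that, for all $\varepsilon,h\le\varepsilon_0$,*

$$\|u_h-u^*\|\ge\frac{c\,h^{1/3}}{|\log h|^6},\qquad\|\Pi_hu_h-u^*\|\ge\frac{c\,h^{2/5}}{|\log h|^6}.$$

*Proof.* Part (i) follows from Theorem 4.1. For (ii), we construct a solution with a contact disc (a cylinder if $n=3$) of every small dyadic radius. We then rescale the discrete problem near the one whose radius is about $\sqrt\varepsilon$.

*Step 1: the target.* For $\xi\in\mathbb R^2$, put $L(\xi)=\max\{0,\log|\xi|\}$ and

$$W(\xi)=\tfrac14\big((|\xi|^2+1)\log|\xi|-|\xi|^2+1\big)\quad(|\xi|\ge1),\qquad W(\xi)=0\quad(|\xi|\le1).$$

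Then $0\le W\in C^2$ and $\Delta W=L$, and $\Delta L$ is arc length on the unit circle. Such radial profiles are classical for the biharmonic obstacle problem; cf. [7].

Write $x=(x',x_3)$ if $n=3$, and $x=x'$ if $n=2$. All cutoff functions below are smooth with values in $[0,1]$. Choose $\chi_0\in C_c^\infty(\Omega)$ equal to one on a cube $Q$, where $Q=Q'\times I$ or $Q=Q'$, respectively. If $n=3$, let $\zeta\in C_c^\infty(I)$ equal one on an interval $I_0$. If $n=2$, put $\zeta=1$. Let $\chi$ be supported in the unit disc and equal one on the disc of radius $1/2$.

For $k\ge k_0$, set

$$s_k=2^{-k},\qquad\rho_k=k^{-2},\qquad a_k=k^{-6}.$$

For large $k_0$ there are disjoint discs in $Q'$ with centers $x_k$ and radii $\rho_k$, and $8s_k<\rho_k$. Define

$$p_k(x')=a_ks_k^2\,W\Big(\frac{x'-x_k}{s_k}\Big)\chi\Big(\frac{x'-x_k}{\rho_k}\Big),\qquad y^*=y_b\chi_0-\zeta\sum_{k\ge k_0}p_k.$$

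For $|\xi|>1$ and $i\le4$, we have $|D^iW(\xi)|\le C|\xi|^{2-i}(1+\log|\xi|)$. Hence $\|p_k\|_{C^2}\le Ck^{-5}$, and $0\le y^*\le y_b$ if $k_0$ is large.

Moreover, $\Delta^2p_k=\sigma_k+g_k$. Here $\sigma_k$ is the uniform measure of mass $2\pi a_k$ on the circle $|x'-x_k|=s_k$. The $g_k$ are smooth, have disjoint supports, and satisfy $|g_k|\le Ca_kk\rho_k^{-2}=C/k$. Put

$$\mu=\alpha\zeta\sum_k\sigma_k,\qquad y_d=y^*+\alpha\Delta^2y^*+\mu,$$

where for $n=3$ the $\sigma_k$ are tensorized with $dx_3$. Since $\Delta^2(\zeta p_k)=\zeta\Delta^2p_k+2\zeta''\Delta p_k+\zeta''''p_k$, the measures cancel and $y_d$ is continuous.

The measure $\mu$ is finite, nonnegative, and concentrated on $\{y^*=y_b\}$. Thus $j'(y^*)(y-y^*)=\int(y_b-y)\,d\mu\ge0$ for $y\in K$. So $y^*$ solves $(P_0)$, and $\mu$ is the multiplier of Lemma 4.1.

*Step 2: reduction.* Let $\omega(\varepsilon)=\sqrt\varepsilon\,|\log\varepsilon|^{-6}$. We claim that

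$$\eta+\tau^2\ge c\,\omega(\varepsilon)\qquad\text{for }h\le\varepsilon\le\varepsilon_0.\tag{5.1}$$

Assume this for the moment. Theorem 4.2 and the inequality $\eta\le\|u_h-u^*\|+Ch$ then give, for all small $\varepsilon$ and $h$,

$$\eta\ge c\big(\omega(\varepsilon)+\tau_1^2\big),\qquad\|u_h-u^*\|\ge c\big(\omega(\varepsilon)+\tau_1\big).$$

If $\varepsilon\le h^{2/3}$, then $\tau_1\ge h^{1/3}$. Otherwise $\omega(\varepsilon)\ge\omega(h^{2/3})$. This proves the first bound in (ii). The second follows in the same way with the threshold $h^{4/5}$.

Suppose that (5.1) fails along a sequence with $h\le\varepsilon\to0$. Choose $k$ with $s_k\le\sqrt\varepsilon<2s_k$, and write $s=s_k$, $a=a_k$ and $\theta=\varepsilon/s^2\in[1,4)$. Since $as$ is comparable to $\omega(\varepsilon)$,

$$\eta+\tau^2+\varepsilon=o(as).\tag{5.2}$$

We may assume that $\theta\to\bar\theta$.

*Step 3: three small remainders.* Define $R_1=w_h-u^*$, and define $R_2,R_3$ by

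$$v_h=\Pi_hy^*+z+\varepsilon u^*+\varepsilon R_2,\qquad-\varepsilon\Pi_hf_h'(v_h)=\varepsilon\mu_\varepsilon+R_3.\tag{5.3}$$

Since $v_h=\Pi_hy_h+\varepsilon w_h$, we have

$$\varepsilon R_2=\Pi_h(y_h-y^*-z)-(z-\Pi_hz)+\varepsilon R_1.$$

So $\|R_2\|\le C(\eta+\tau^2)$ by (4.4) and (2.2).

Next, $\varepsilon\mu_\varepsilon=\varepsilon S_\varepsilon(y_d-y^*)-\alpha(u^*-S_\varepsilon u^*)$. Together with (4.8), this gives

$$R_3=-\alpha R_1+\alpha(\Pi_hS_hu_h-S_\varepsilon u^*)+O(\varepsilon)\quad\text{in }L^2.$$

The expression in parentheses equals

$$\Pi_hS_h(u_h-w_h)+\Pi_hS_hR_1+\Pi_h(S_h-S_\varepsilon)u^*-(I-\Pi_h)S_\varepsilon u^*.$$

These four terms are bounded by $C\tau^2\sqrt\varepsilon$, $\eta$, $Ch^2/\varepsilon$ and $Ch$. For the first we used Lemma 2.1(c), and for the third Lemma 2.1(a) with $v=\varepsilon u^*$. By (5.2), $\|R_i\|=o(as)$ for $i=1,2,3$.

On elements where $v_h<y_b$, optimality gives $\Pi_hf_h'(v_h)\ge0$. Since $\mu\ge0$, we conclude that

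$$0\le\varepsilon\mu_\varepsilon\le|R_3|\quad\text{a.e. on }\{v_h<y_b\}.\tag{5.4}$$

*Step 4: rescaling.* There are at least $cs^{2-n}$ disjoint balls of radius $4s$ whose centers $x_0$ satisfy $x_0'=x_k$ and on which $\zeta=1$. On one of them, $\sum_i\int R_i^2=o(a^2s^n)$.

On this ball put $x=x_0+s\xi$, and let $G=\{|\xi|<3\}$. From now on all functions and derivatives refer to $\xi$. Then $R_i/a\to0$ in $L^2(G)$. For $|\xi|<4$ we have

$$y^*=y_b-as^2W(\xi'),\qquad u^*=aL(\xi').$$

We first show that the discrete constraint is active on almost all of $G$. The function $\nu=\varepsilon\mu_\varepsilon/(\alpha a)$ is nonnegative and solves $-\Delta\nu+\theta^{-1}\nu=\Delta L$ in $G$. By comparison, $\nu\ge\nu_0$, where $\nu_0\in H_0^1(G)$ solves $-\Delta\nu_0+\nu_0=\Delta L$. This fixed function is positive a.e. by the strong maximum principle. By (5.4), the integral of $\nu_0^2$ over $G\cap\{v_h<y_b\}$ tends to zero, and hence so does the measure of this set. Thus

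$$\Sigma:=\frac{y_b-v_h}{as^2}\ge0$$

tends to zero in measure on $G$.

The function $Z=z/(as^2)$ satisfies $-\Delta Z=R_1/a$. Subtracting the solution with zero boundary values gives $Z=H+o(1)$ in $L^2(G)$, with $H$ harmonic. Also $|y^*-\Pi_hy^*|/(as^2)\le Ch/s\to0$ on $G$. The first identity in (5.3) therefore becomes

$$H=W-\bar\theta L-\Sigma+o(1)\quad\text{in }L^2(G).$$

The positive parts of the functions $H$ are bounded in $L^2(G)$. By the mean value property, these functions are locally uniformly bounded above. They converge in measure to $W-\bar\theta L$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function.

So $W-\bar\theta L$ is harmonic in $G$. This is impossible, because its Laplacian equals $L>0$ where $|\xi'|>1$. This proves (5.1). $\square$

### 5.2. The optimal value and the state

By (4.5), the rule $\varepsilon=h^{2/3}$ always gives $|j_{\varepsilon,h}-j_0|=O(h^{2/3})$. We show that no rule does better when $\kappa=\langle\mu,u^*\rangle>0$.

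This case occurs for bounded targets whenever $y_b>0$. Take $\chi_0$ and $Q$ as above, and let $t$ be the signed distance to a hyperplane meeting $Q$. Let $0\le\chi_1\in C_c^\infty(Q)$ be small and not identically zero on $\{t=0\}$. With $dS$ the surface measure on this hyperplane, put

$$y^*=y_b\chi_0-\chi_1\,(t^2+|t|^3),\qquad\mu=12\alpha\chi_1\,dS,\qquad y_d=y^*+\alpha\Delta^2y^*+\mu.$$

The measures cancel, so $y_d\in L^\infty$. As in Step 1, $y^*$ is optimal. Since $u^*=2\chi_1$ on $\{t=0\}$, we get $\kappa=24\alpha\int\chi_1^2\,dS>0$.

**Theorem 5.2.** *Let $d=0$ and $\kappa>0$. For every rule $\varepsilon(h)\to0$, as $h\to0$,*

$$j_{\varepsilon,h}-j_0\ge\big(\tfrac32-o(1)\big)(\alpha\beta_h\kappa^2)^{1/3}h^{2/3},\qquad\liminf h^{-2/3}\|\nabla(y_h-y^*)\|>0.$$

*Here $\beta_h$ stays between positive constants. The first bound is asymptotically attained by $\varepsilon=(\alpha\beta_hh^2/\kappa)^{1/3}$.*

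*Proof.* Since $\kappa>0$, we have $y^*\ne0$, and the bounds on $\beta_h$ follow from (2.3). Along subsequences on which $\tau$ stays away from zero, so does $j_{\varepsilon,h}-j_0$, by Theorem 3.1(iii). If $\tau\to0$, use (4.5) and minimize $\kappa\varepsilon+\alpha\beta_hh^2/(2\varepsilon^2)$ over $\varepsilon$. This proves the assertions on the value.

Suppose that $\|\nabla(y_h-y^*)\|=o(h^{2/3})$ along a sequence. Theorem 4.2 gives $\tau^2=o(h^{2/3})$, that is, $h^{2/3}=o(\varepsilon)$. Theorem 4.1 then gives $\|u_h-u^*\|\le C\sqrt\varepsilon$. By (4.2) with $\delta=\varepsilon/2$,

$$\tfrac12\varepsilon\kappa_{\varepsilon/2}\le\|\mu\|_{H^{-1}}\|\nabla(y_h-y^*)\|+C\varepsilon^{3/2}\|\mu_{\varepsilon/2}\|=o(\varepsilon).$$

This contradicts $\kappa>0$. $\square$

### 5.3. Arbitrary meshes

Piecewise constants approximate smooth functions better on anisotropic partitions than on uniform ones [11]. One might therefore hope to recover the usual order $N^{-1/n}$ with $N$ well-chosen cells. The next result excludes this. It uses neither discrete optimality nor the discrete state equation.

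**Theorem 5.3.** *Let $d=0$, $y_d\in L^\infty(\Omega)$ and $y^*\ne0$. Partition $\Omega$ into $N$ measurable cells. Let $v\in V_{ad}$ be constant and $y\in H_0^1$ be affine on each cell. For $0<\varepsilon\le1$, put*

$$u=(v-y)/\varepsilon,\qquad e=\|u-u^*\|+\|\nabla(y-y^*)\|.$$

*Then $e\ge c\min\{1,(\varepsilon N)^{-1/n}\}$. If $\kappa>0$, then $e\ge cN^{-1/(n+1)}$. The constant $c$ depends only on the data of $(P_0)$.*

*Proof.* By Lemma 4.1, $y^*\in H^3_{loc}\subset C^1(\Omega)$. On the open set $O=\{\nabla y^*\ne0\}$ no bound is active. There $\Delta^2y^*$ is bounded, so $y^*\in C^3(O)$.

For small $p\ne0$, the function $y^*(x)-p\cdot x$ has an interior extremum. Hence $\nabla y^*(O)$ has positive measure, and by Sard's lemma $D^2y^*$ is invertible at some point of $O$. We can thus fix a ball $G\subset O$ on which $u^*$ is Lipschitz and

$$|\nabla y^*(x)|\ge c,\qquad|\nabla y^*(x)-\nabla y^*(\tilde x)|\ge c|x-\tilde x|.$$

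Intersect the cells with $G$. The pieces on which the mean of $|u-u^*|^2+|\nabla(y-y^*)|^2$ exceeds $2e^2/|G|$ cover at most half of $G$. So one of the other pieces, $T$, has $|T|\ge|G|/(2N)$.

Let $\Lambda$ be the covariance matrix of the uniform distribution on $T$, and let $p$ be the gradient of $y$ on $T$. If $e$ is below a fixed threshold, then $|p|\ge c$. A variance is half the mean squared difference of two independent samples. Taking variances on $T$, we therefore get

$$\operatorname{tr}\Lambda\le C\operatorname{Var}(\nabla y^*)\le Ce^2,\qquad\varepsilon^{-2}p^\top\Lambda p=\operatorname{Var}(u)\le Ce^2+C\operatorname{tr}\Lambda\le Ce^2.$$

All eigenvalues of $\Lambda$ are thus at most $Ce^2$, and the smallest is at most $C\varepsilon^2e^2$. Let $x_T$ be the barycenter of $T$. By Chebyshev's inequality, at least half of $T$ lies in the ellipsoid $(x-x_T)^\top\Lambda^{-1}(x-x_T)\le2n$. Hence

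$$\frac{|G|}{2N}\le|T|\le C\sqrt{\det\Lambda}\le C\varepsilon e^n,$$

which proves the first bound.

If $\kappa>0$, fix $\delta_0\le1/2$ with $\kappa_\delta\ge\kappa/2$ for $\delta\le\delta_0$. Then (4.2) with $\delta=\delta_0\varepsilon$ gives

$$\kappa\varepsilon/4\le\big(\|\mu\|_{H^{-1}}+\varepsilon\|\mu_\delta\|\big)e\le Ce.$$

Inserting this into the first bound proves the second. $\square$

We do not claim that the exponent $1/(n+1)$, or the exponent $2/3$ for the state in Theorem 5.2, is attained.

## 6. Consequences for computations

### 6.1. Range of the mesh-independence analysis

The consistency assumption in [13] is verified through an estimate that implies $\|y_h-y_\varepsilon\|\le Ch$; see [13, Theorem 4.2]. Let $d=0$ and $y^*\ne0$. By our Theorem 4.2, for small $\varepsilon$ and $h$ such an estimate can hold with $C$ independent of $\varepsilon$ only in the range $h=O(\varepsilon^2)$. Moreover, by Theorem 3.1, any continuation in which $h/\varepsilon\to\infty$ drives the state to zero.

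### 6.2. Size of the effect

On a Friedrichs–Keller mesh of the unit square, $M_h$ is the constant matrix $\frac1{72}\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix}$. Thus $m_0=1/72$, while $c_P^2=1/(2\pi^2)$.

Example 3 of [13] has $d(y)=y^3$, $\alpha=10^{-2}$, $\|y_d\|<294$, and bounds $-2.2$ and $4.5$. Take $\varepsilon=10^{-8}$ and legs of length $1/128$, so that $h=\sqrt2/128$. Proposition 3.1 gives $\|y_h\|<2\cdot10^{-7}$. Since $\|u_h\|\le\|y_d\|/\sqrt\alpha$, we get $\|v_h\|<3\cdot10^{-5}$ and hence $\|v_h\|_{L^\infty}<10^{-2}$. Neither bound is active.

The computations in [13] report nonzero multipliers for both bounds as $\varepsilon\to0$. At these parameters, such solutions cannot be global solutions of $(P_{\varepsilon,h})$ as formulated. Presumably they come from a different realization of the scheme, which we have not examined.

### 6.3. A remedy

As for beams [2], reduced integration removes the locking term. Define the control by $u_h=(v_h-\Pi_hy_h)/\varepsilon$, and use it in both the objective and the state equation. The box constraints on $v_h$ are retained, and $u_h$ becomes piecewise constant.

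For $d=0$ and $y_a<0<y_b$, this scheme converges along every sequence $(\varepsilon,h)\to0$. Indeed, scaling and density show that $u^*$ is a limit of continuous controls $u$ whose states lie strictly between the bounds. For each such $u$, the control $\Pi_hu$ is feasible for all small $\varepsilon$ and $h$, by (2.1). Hence the limit superior of the optimal values is at most $j_0$. The compactness argument in the proof of Theorem 3.1 then gives $u_h\to u^*$ in $L^2$.
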